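# A Short Finite-sample Analysis of Greedy-GQ under Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy-GQ learns a control policy from off-policy data through two coupled updates. Wang and Zou [1] showed that, with linear function approximation, Markovian samples and stepsizes $T^{-a}$ and $T^{-b}$, the expected squared gradient of its objective is $\mathcal O(T^{a-1}+T^{-\min\{b,a-b\}}\log T)$. This paper gives a short, self-contained proof under the same hypotheses and for the whole range of stepsizes. The two updates are merged into one scalar function before any expectation is taken. What remains is one deterministic quadratic inequality and one telescoping estimate for the noise. The argument also removes the logarithm, and gives the rate $\mathcal O(T^{-1/2})$ for suitable stepsizes.

## 1 Introduction

In reinforcement learning (RL), an agent often has to learn about one policy from data generated by another. Classical temporal difference methods can diverge in this setting when combined with function approximation [3]. The Greedy-GQ algorithm [2] addresses this by descending the mean squared projected Bellman error (MSPBE). One sample does not give an unbiased gradient of this objective, so the algorithm estimates part of the gradient with a second, faster iterate.

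The first finite-sample bound for Greedy-GQ along a single trajectory is Theorem 1 of Wang and Zou [1]. Later work sharpened the rate [4], but kept the plan of analyzing the two timescales separately. In this paper, we show that treating them together makes most of the analysis unnecessary.

### 1.1 Summary of Major Challenges and Contributions

The gradient estimate of Greedy-GQ is biased for two reasons. The fast iterate lags behind a moving target, which causes a *tracking error*. In addition, the iterates are correlated with the current sample. The proof in [1] uses three Markovian bias estimates, each split into two cases at a mixing time. It then unrolls and sums a recursion for the tracking error, and improves the resulting rate by repeated substitution.

Our proof uses a single bias estimate, with no mixing time. It never bounds the tracking error, because that error is absorbed pointwise by a deterministic inequality. There is therefore no recursion to unroll and no bound to substitute back. The only tools are Taylor's inequality, the Markov property and a geometric series.

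The conclusion is stronger than that of [1]. For stepsizes $\alpha$ and $\beta$, we obtain the bound $\mathcal O(\frac1{\alpha T}+\beta+\frac\alpha\beta)$, and the last term disappears once $\alpha/\beta$ is below an explicit constant.

Like [1], we use a uniform bound on the iterates. A separate example shows that the theorem is false without it.

### 1.2 Related Work

**Greedy-GQ and non-linear TDC.** The closest work after [1] is that of Wang, Zhou and Zou [4], whose Markovian bound is $\mathcal O(T^{a-1}\log T+T^{b-1}+T^{-b}\log T)$. They bound the average tracking error in terms of the average squared gradient, and insert this into the descent inequality. The same scheme is used for non-linear TDC in [5], with several separate mixing-time estimates. The mini-batch and variance-reduced methods of [6, 7] control the noise with large batches, so their guarantees concern different algorithms.

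**Lyapunov functions for coupled updates.** Adding a multiple of the squared tracking error to the objective is a known idea. Chen, Sun and Yin [8] and Shen and Chen [9] combine it with the smoothness of the fast iterate's target, as we do. Their noise must have small conditional bias, which generally fails along a Markovian trajectory. A weight proportional to $\alpha/\beta$ appears in Doan [10] and in Zeng, Doan and Romberg [11]. The latter allows Markovian samples and non-convex objectives, and works through a pair of coupled recursions. We borrow this form of Lyapunov function. Our simplification is to expand it along each sample path and average only once.

**Markovian noise.** The analyses in [1, 4, 5] look back by one mixing time, following Bhandari, Russo and Singal [12]. The classical alternative is the Poisson equation [13], which Karimi et al. [14] apply to one timescale schemes with a smooth non-convex Lyapunov function. Our Lemma 3 is an elementary form of the summation by parts behind that method, and estimates of its type are not new.

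## 2 Preliminaries

### 2.1 Markov Decision Process

Consider a Markov decision process (MDP) with state space $\mathcal S\subset\mathbb R^d$, finite action set $\mathcal A$, transition kernel $\mathsf P$, reward $r(s,a,s')\in[0,r_{\max}]$ and discount factor $\gamma\in(0,1)$. A fixed behavior policy $\pi_b$ generates one trajectory, with $A_t\sim\pi_b(\cdot|S_t)$ and $S_{t+1}\sim\mathsf P(\cdot|S_t,A_t)$. The sample at time $t$ is $O_t=(S_t,A_t,S_{t+1})$.

Let $\mu$ be the invariant distribution of the states. We write $\mathbb E_\mu$ for the expectation over one transition $O=(S,A,S')$ with $S\sim\mu$. For a function $f(x,o)$, its stationary mean is $\bar f(x)=\mathbb E_\mu[f(x,O)]$. Vectors carry the Euclidean norm and matrices the operator norm.

### 2.2 Linear Function Approximation

Action-values are approximated by $\theta^\top\phi_{s,a}$, with fixed features $\phi_{s,a}\in\mathbb R^N$. The parameter $\theta$ also determines a target policy $\pi_\theta$. The resulting state value and its gradient are

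$$
V_s(\theta)=\sum_a\pi_\theta(a|s)\,\theta^\top\phi_{s,a},\qquad
\hat\phi_s(\theta)=\sum_a\Big(\pi_\theta(a|s)\phi_{s,a}+(\theta^\top\phi_{s,a})\nabla\pi_\theta(a|s)\Big).\tag{1}
$$

### 2.3 Greedy-GQ Algorithm

For $o=(s,a,s')$, let $\delta(\theta,o)=r(o)+\gamma V_{s'}(\theta)-\theta^\top\phi_{s,a}$. Put

$$
C=\mathbb E_\mu[\phi_{S,A}\phi_{S,A}^\top],\qquad u(\theta)=\mathbb E_\mu[\delta(\theta,O)\phi_{S,A}],\qquad \omega^*(\theta)=C^{-1}u(\theta).
$$

The MSPBE is $J(\theta)=u(\theta)^\top C^{-1}u(\theta)$.

Write $x=(\theta,\omega)$. Starting from a given $x_0$, Greedy-GQ iterates

$$
\theta_{t+1}=\theta_t+\alpha\,G(x_t,O_t),\qquad \omega_{t+1}=\omega_t+\beta\,H(x_t,O_t),\tag{2}
$$

where

$$
G(x,o)=\delta(\theta,o)\phi_{s,a}-\gamma(\omega^\top\phi_{s,a})\hat\phi_{s'}(\theta),\qquad
H(x,o)=\big(\delta(\theta,o)-\omega^\top\phi_{s,a}\big)\phi_{s,a}.
$$

## 3 Finite-Sample Analysis for Greedy-GQ

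We list the hypotheses of [1] and then state the bound.

**Assumption 1 (Problem solvability).** The smallest eigenvalue $\lambda$ of $C$ is positive.

**Assumption 2 (Bounded feature).** Every feature vector has norm at most $1$. In particular, $\lambda\le1$.

**Assumption 3 (Geometric uniform ergodicity).** For some $m>0$ and $\rho\in(0,1)$, and all $s\in\mathcal S$ and $t\geq1$,
$$d_{TV}\big(\mathbb P(S_t\in\cdot\,|S_0=s),\mu\big)\le m\rho^t .$$
We enlarge $m$ to be at least $1$, so that this also holds for $t=0$.

**Assumption 4 (Policy smoothness).** For every $(s,a)$, the map $\theta\mapsto\nabla\pi_\theta(a|s)$ is bounded in norm by $k_1$ and is $k_2$-Lipschitz.

**Assumption 5 (Bounded iterates).** For a constant $R$ independent of the horizon $T$, almost surely $\|\theta_t\|\le R$ and $\|\omega_t\|\le R$ for $0\le t\le T+1$.

Assumptions 1–4 are the numbered assumptions of [1]. Assumption 5 is introduced there at the start of Appendix A, with a reference to the asymptotic theory in [2], and $R$ enters the constants throughout that proof. We list it explicitly because it does not follow from the other four. Appendix C shows that without it the bound of [1] fails for every $0<b\le a<1$.

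Following [1, 15], the output is $\theta_M$, where $M$ is independent of the trajectory and uniform on $\{0,\dots,T\}$ or on $\{1,\dots,T\}$. The proof covers both conventions. Define

$$
L=1+\frac{\gamma(1+|\mathcal A|k_1R)}{\lambda},\qquad \kappa=\frac{4L^2}{\lambda}\ge1 .
$$

The letter $c$ denotes a finite constant that may change between occurrences. It depends only on $r_{\max},\gamma,|\mathcal A|,\lambda,m,\rho,k_1,k_2$ and $R$.

**Theorem 1.** *Let $T\ge1$ and $\alpha,\beta\in(0,1]$, and suppose that Assumptions 1–5 hold. Then*

$$
\mathbb E\big[\|\nabla J(\theta_M)\|^2\big]\le c\left(\frac1{\alpha T}+\beta+\frac\alpha\beta\right),\tag{3}
$$

*and the term $\alpha/\beta$ can be omitted if $\kappa\alpha\le\beta$. In particular, for $\alpha=T^{-a}$ and $\beta=T^{-b}$ with $\frac12<a\le1$ and $0<b\le a$,*

$$
\mathbb E\big[\|\nabla J(\theta_M)\|^2\big]=\mathcal O\left(\frac1{T^{1-a}}+\frac1{T^{\min\{b,a-b\}}}\right).\tag{4}
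$$

Theorem 1 of [1] is (4) with an extra factor $\log T$ on the second term. Particular stepsizes give the following rates.

**Corollary 1.** *Under the same assumptions, $\mathbb E[\|\nabla J(\theta_M)\|^2]$ is $\mathcal O(T^{-1/3})$ for $a=\frac23$ and $b=\frac13$. It is $\mathcal O(T^{-1/2})$ for $\beta=T^{-1/2}$ and $\alpha=\beta/\kappa$.*

These are the Markovian rates of [1] and [4], respectively, without their logarithms.

## 4 Proof Sketch

The argument has three steps. Appendices A and B contain the complete proof.

**Step 1.** We merge the two updates. Let $z=\omega-\omega^*(\theta)$ be the tracking error. When $\kappa\alpha\le\beta$, consider
$$W(x)=J(\theta)+\frac{\kappa\alpha}{2\beta}\|z\|^2 .$$
The weight makes both updates change $W$ at the same order $\alpha$. One iteration therefore changes $W$ by $\alpha F(x_t,O_t)+\mathcal O(\alpha\beta)$, for a scalar function $F$ that is bounded and Lipschitz uniformly in the stepsizes (Lemma 1).

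**Step 2.** We show that $\bar F(x)\le-\frac14\|\nabla J(\theta)\|^2$ at every point (Lemma 2). The fast update contributes $-\kappa z^\top Cz$ to $\bar F$, and this absorbs the other terms containing $z$.

**Step 3.** We replace $F$ by $\bar F$ in expectation, at a cost of $\mathcal O(\rho^t+\beta)$ (Lemma 3). The update made $j$ steps earlier has size $\mathcal O(\beta)$, and mixing damps its effect by $\rho^j$. Summing the increments of $W$ then gives the theorem.

## 5 Conclusion

We derived the finite-sample bound of Wang and Zou from one pointwise inequality and one bias estimate, and removed its logarithmic factor. The proof shares with theirs a bound on the iterates, which cannot be dropped for general smooth policies. It would be interesting to know whether it can be dropped for softmax policies.

---

# Supplementary Materials

## A Useful Lemmas for Proving Theorem 1

Throughout this section, suppose that $\varepsilon:=\kappa\alpha/\beta\le1$. In particular, $\alpha\le\beta$. Define

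$$
z=\omega-\omega^*(\theta),\qquad U(x)=\tfrac12\|z\|^2,\qquad
F=\langle\nabla J+\varepsilon\nabla_\theta U,\;G\rangle+\kappa\langle z,H\rangle .\tag{5}
$$

The iterates lie in the convex set $\mathcal X=\{(\theta,\omega):\|\theta\|\le R,\ \|\omega\|\le R\}$. Call a scalar, vector or matrix function of $(x,o)$ *regular* if, for some constant $c$ and every $o$, it is bounded by $c$ and $c$-Lipschitz on $\mathcal X$. Recall that $c$ never depends on $\alpha$, $\beta$ or $T$.

**Lemma 1.** *The functions $G,H,J,U,\nabla J,\nabla U$ and $F$ are regular. With $B(\theta)=\gamma\mathbb E_\mu[\hat\phi_{S'}(\theta)\phi_{S,A}^\top]$ and $D=I-BC^{-1}$,*

$$
\nabla J=2(B-C)\omega^*,\qquad \nabla_\theta U=Dz,\qquad \nabla_\omega U=z.\tag{6}
$$

*Proof.* The gradient $\nabla_\theta\delta=\gamma\hat\phi_{s'}-\phi_{s,a}$ is bounded on bounded sets, uniformly in $o$. We may therefore differentiate $u$ under the expectation, and its Jacobian is $(B-C)^\top$. The chain rule gives (6).

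Sums, products and stationary means of regular functions are regular. Every function in the statement is built by finitely many such operations from $\theta$, $\omega$, $\pi_\theta$, $\nabla\pi_\theta$, the reward, the features, $C^{-1}$ and bounded scalars such as $\gamma,\kappa,\varepsilon$. All of these are regular under our assumptions. ∎

The next lemma is deterministic and takes the place of a tracking error analysis.

**Lemma 2.** *For every $x\in\mathcal X$, $\ \bar F(x)\le-\frac14\|\nabla J(\theta)\|^2$.*

*Proof.* Since $u=C\omega^*$, equation (6) gives

$$
\bar G=u-B\omega=-\tfrac12\nabla J-Bz,\qquad \bar H=u-C\omega=-Cz .
$$

By (1), $\|B\|\le\gamma(1+|\mathcal A|k_1R)$. Hence $\|B\|\le L$ and $\|D\|\le1+\|B\|/\lambda\le L$. Using $\varepsilon\le1$ and $\kappa\lambda=4L^2$,

$$
\begin{aligned}
\bar F&=-\big\langle\nabla J+\varepsilon Dz,\ \tfrac12\nabla J+Bz\big\rangle-\kappa z^\top Cz\\
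&\le-\tfrac12\|\nabla J\|^2+\tfrac32L\|\nabla J\|\|z\|-3L^2\|z\|^2\\
&\le-\tfrac14\|\nabla J\|^2 .
\end{aligned}
$$

The last step uses $\frac32pq\le\frac14p^2+\frac94q^2$ with $p=\|\nabla J\|$ and $q=L\|z\|$. ∎

The following lemma is the only place where ergodicity is used.

**Lemma 3.** *For $0\le t\le T$, $\ \big|\mathbb E[F(x_t,O_t)-\bar F(x_t)]\big|\le c(\rho^t+\beta)$.*

*Proof.* The function $e=F-\bar F$ is regular. Put

$$
e_0(o)=e(x_0,o),\qquad e_k(o)=e(x_k,o)-e(x_{k-1},o)\quad(1\le k\le t),
$$

so that $e(x_t,O_t)=\sum_{k=0}^te_k(O_t)$. We have $\sup_o|e_0(o)|\le c$. For $k\ge1$, we have $\sup_o|e_k(o)|\le c\|x_k-x_{k-1}\|\le c\beta$, by (2) and $\alpha\le\beta$.

Condition on the history $\mathcal F_k=\sigma(S_0,A_0,\dots,S_k)$, which determines $x_0,\dots,x_k$. Then $e_k$ is a fixed function with stationary mean zero. By the Markov property and Assumption 3, the conditional law of $S_t$ is within $m\rho^{t-k}$ of $\mu$ in total variation. The same bound holds between the law of $O_t$ and that of a stationary transition, since both are generated from their first state by the same kernel. Thus

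$$
\big|\mathbb E[e_k(O_t)\mid\mathcal F_k]\big|\le2m\rho^{t-k}\sup_o|e_k(o)| .
$$

Taking expectations and summing over $k$ gives

$$
\big|\mathbb E[e(x_t,O_t)]\big|\le c\rho^t+c\beta\sum_{k=1}^t\rho^{t-k}\le c(\rho^t+\beta).\qquad∎
$$

## B Proof of Theorem 1

If $\kappa\alpha>\beta$, then (3) is immediate. Indeed, the bound on $\nabla J$ in Lemma 1 does not involve the stepsizes, so $\|\nabla J\|^2\le c\le c\kappa\alpha/\beta$ on $\mathcal X$.

Now let $\kappa\alpha\le\beta$, and put $W=J+\varepsilon U$. The gradients $\nabla J$ and $\nabla U$ are Lipschitz on the convex set $\mathcal X$. Also, $\|\theta_{t+1}-\theta_t\|\le c\alpha$ and $\|x_{t+1}-x_t\|\le c\beta$. Taylor's inequality gives

$$
\begin{aligned}
J(\theta_{t+1})&\le J(\theta_t)+\alpha\langle\nabla J,G\rangle+c\alpha^2,\\
U(x_{t+1})&\le U(x_t)+\alpha\langle\nabla_\theta U,G\rangle+\beta\langle z,H\rangle+c\beta^2,
\end{aligned}
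$$

with the inner products evaluated at $(x_t,O_t)$. Add $\varepsilon$ times the second inequality to the first. Since $\varepsilon\beta=\kappa\alpha$ and $\alpha\le\beta$,

$$
W(x_{t+1})\le W(x_t)+\alpha F(x_t,O_t)+c\alpha\beta .
$$

Take expectations, and apply Lemma 3 and then Lemma 2:

$$
\frac\alpha4\,\mathbb E\big[\|\nabla J(\theta_t)\|^2\big]\le\mathbb E[W(x_t)]-\mathbb E[W(x_{t+1})]+c\alpha(\rho^t+\beta).
$$

Sum over $t=0,\dots,T$. Since $0\le W\le c$ on $\mathcal X$,

$$
\mathbb E\big[\|\nabla J(\theta_M)\|^2\big]\le\frac1T\sum_{t=0}^T\mathbb E\big[\|\nabla J(\theta_t)\|^2\big]\le c\left(\frac1{\alpha T}+\frac1T+\beta\right).
$$

As $\alpha\le1$, this is (3) without the term $\alpha/\beta$. Substituting $\alpha=T^{-a}$ and $\beta=T^{-b}$ in (3) gives (4). ∎

### B.1 Proof of Corollary 1

For the first choice of stepsizes, all three terms in (3) equal $T^{-1/3}$. For the second, $\kappa\alpha=\beta$, so the bound is $c(\kappa+1)T^{-1/2}$. ∎

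## C The Bound on the Iterates Cannot Be Dropped

This section explains the role of Assumption 5. It is not used in the proof of Theorem 1.

**Proposition 1.** *There is an instance satisfying Assumptions 1–4, with a fixed initial point, such that for all $0<b\le a<1$ the stepsizes $\alpha=T^{-a}$ and $\beta=T^{-b}$ give $\mathbb E[\|\nabla J(\theta_M)\|^2]\to\infty$ as $T\to\infty$.*

*Proof.* Let $\mathcal S=\{0,\dots,5\}$ and $\mathcal A=\{-1,1\}$, with all actions and next states independent and uniform. Take $r=0$, $\gamma=\frac12$, $N=1$ and

$$
\phi_{s,\pm1}=\pm1,\qquad \pi_\theta(\pm1|s)=\tfrac12\big(1\pm\sin(\theta+s\pi/3)\big).
$$

Assumptions 1–4 hold. Moreover, $V_s(\theta)=\theta\sin(\theta+s\pi/3)$, $C=1$ and $u(\theta)=-\theta$, so $J(\theta)=\theta^2$. Start from $\theta_0=32$ and $\omega_0=-8$, and write $v_t=-\omega_t$ and $q=1+\alpha$.

Consider the event that, for every $t<T$, the action is $A_t=1$ and $\theta_t+S_{t+1}\pi/3$ lies in $[0,\pi/3)$ modulo $2\pi$. Exactly one next state qualifies at each step, so this event has probability $12^{-T}$. On it, as long as $\theta_t$ and $v_t$ are positive,

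$$
-\theta_t\le\delta(\theta_t,O_t)\le-\theta_t/2,\qquad \hat\phi_{S_{t+1}}(\theta_t)\ge\theta_t/2 .
$$

The updates (2) then give

$$
\theta_{t+1}\ge\theta_t\big(1+\alpha(v_t/4-1)\big),\qquad v_{t+1}\ge(1-\beta)v_t+\beta\theta_t/2 .
$$

We claim that $\theta_t\ge32q^t$ and $v_t\ge8q^t$ for $t\le T$. This holds at $t=0$. If it holds at some $t<T$, then

$$
\theta_{t+1}\ge(1+\alpha q^t)\theta_t\ge32q^{t+1},\qquad v_{t+1}\ge8(1+\beta)q^t\ge8q^{t+1},
$$

which proves the claim.

In particular, $\theta_{t+1}\ge\alpha q^t\theta_t$ for all $t<T$, so $\theta_T\ge\alpha^Tq^{T(T-1)/2}$ on the event. Keeping only this event and the outcome $M=T$,

$$
\mathbb E\big[\|\nabla J(\theta_M)\|^2\big]\ge\frac4{T+1}\left(\frac{\alpha^2q^{T-1}}{12}\right)^T .
$$

Since $a<1$, the factor $q^{T-1}\ge2^{\alpha(T-1)}$ grows faster than every power of $T$. The right-hand side therefore tends to infinity. ∎
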